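# Where Linear Bandits Can Do Without Optimism: A Characterization by Hyperbolic Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper confidence bound (UCB) and Thompson sampling (TS) algorithms for linear bandits are often run with an exploration radius too small to give a valid confidence set. On the sphere, and on similarly curved action sets, exploration corrects itself and the regret remains small. We determine exactly where this happens. We consider all policies that act greedily on a perturbation of the least-squares estimate by $O(1)$ standard errors. Some such policy has regret $\sqrt T\,\mathrm{polylog}(1/\delta)$, at every horizon $T$ and confidence level $1-\delta$, if and only if the convex hull of the action set is Gromov hyperbolic in its Hilbert metric. On hyperbolic sets, UCB with any constant radius and TS with any constant scale have this guarantee, and we determine their worst-case regret quantiles up to a factor $\sqrt{\log\log(1/\delta)}$. We also characterize the action sets that admit regret $\sqrt T\,\mathrm{polylog}(T/\delta)$ without optimism. On all other sets, UCB needs essentially the full confidence radius. These include the generic convex body, although it is differentiable and strictly convex.

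## 1 Introduction

An agent that learns while it acts must decide how far to doubt its own estimate. Optimism takes seriously every parameter that the data have not ruled out. A cheaper option is to probe a few standard errors around the estimate, and to count on these probes to expose larger errors. Whether they do depends on the shape of the action set. This paper identifies the shapes for which they do.

In a linear bandit, the agent plays $a_t\in\mathcal A\subset\mathbb R^n$ and observes $Y_t=\theta^\top a_t+\varepsilon_t$, where $\theta$ is unknown. Let $h(\theta):=\max_{a\in\mathcal A}\theta^\top a$ be the support function. The regret is
$$
\mathscr R_\theta(T):=\sum_{t=1}^T r_\theta(a_t),\qquad r_\theta(a):=h(\theta)-\theta^\top a .
$$
For $\lambda>0$, the design matrix and the least-squares estimate are
$$
V_t:=\lambda I+\sum_{s\le t}a_sa_s^\top,\qquad \widehat\theta_{t+1}:=V_t^{-1}\sum_{s\le t}a_sY_s .
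$$
UCB and TS both play the optimal action of a perturbed estimate $\widetilde\theta_t$. Their classical analyses [2], [3] require the radius $\|\widetilde\theta_t-\widehat\theta_t\|_{V_{t-1}}$ to be of order at least $\sqrt{\log(T/\delta)}$.

Güçlü, Bose and Birge [1] showed that on the sphere, after a burn-in period, a constant radius suffices for TS and for a box-shaped variant of UCB. They traced this to a self-correcting growth of the design matrix. They also proposed extending the theory to other action sets, including sublevel sets of strictly convex functions. When $h^2$ is smooth and strongly convex, Abeille, Janz and Pike-Burke [4] proved a $\sqrt T\log T$ bound for TS without inflation. Under the same hypothesis, Ben Yahmed, Abeille, Janz and Calauzènes [5] proved high-probability bounds for UCB with any positive radius. They also gave a polygon on which every sufficiently small radius leads to linear regret. On the ball, Fan, Tan and Wei [6] describe the design matrix of UCB precisely when the radius is large. These results do not locate the boundary between the good sets and the bad ones. Nor do they rule out a better constant-radius algorithm that works on more sets.

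Our answer is expressed through two quantities:
$$
D_\theta(u):=\max_\pm h(\theta\pm u)-h(\theta),\qquad
\Phi(z):=\inf\{L:\ D_\theta(zu)\le L\,D_\theta(u)\ \text{for all }\theta,u\}.
$$
Here $z\ge1$ and $\inf\emptyset=\infty$. The first is the extra reward that an estimation error $\pm u$ can conceal. The second compares what a large error conceals with what a small probe reveals.

Informally, self-correction keeps $D_\theta(u)\lesssim t^{-1/2}$ for errors $u$ of one standard deviation. An error of $z$ standard deviations has probability about $e^{-z^2}$. One therefore expects the worst-case regret at confidence $1-\delta$ to be
$$
\sqrt T\;\Phi\big(\sqrt{\log(1/\delta)}\big). \tag{1}
$$
We prove that (1) is correct up to $\sqrt{\log\log(1/\delta)}$ when $\Phi$ is finite. When $\Phi$ is infinite, every constant-radius policy has heavy regret tails. Finiteness of $\Phi$ turns out to be equivalent to Gromov hyperbolicity of the Hilbert metric, a property studied by Karlsson and Noskov [7] and Benoist [8].

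The main technical contribution is the lower bound. In finite-armed bandits, slowly growing information is known to produce heavy regret tails [9], [10], and much larger exploration bonuses restore light tails [11]. Our final step is a change of measure of the kind used in that literature. The difficulty lies before this step. A failure of the inequality $D_\theta(2u)\le LD_\theta(u)$ may become visible only at a horizon $T$ that is arbitrarily large compared with $L$. Any bound on the accumulated information that contains $\log T$ is then useless. We prove a bound of order $\log^3L$, independent of $T$, with no assumption on how the policy chooses its perturbations.

Specifically, the paper proves: (i) that constant-radius exploration can achieve regret $\sqrt T\,\mathrm{polylog}(1/\delta)$ exactly on hyperbolic action sets (Theorem 2.5); (ii) that UCB and TS both obey (1) on those sets (Theorem 2.6); and (iii) a second exact characterization when logarithms of the horizon are allowed, which also determines the radius that UCB needs (Theorem 7.1).

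## 2 A Geometric Framework for Regret Bounds

Let $\mathcal F_t$ contain the history through round $t$, including the policy's randomization, and write $\mathbb E_{t-1}:=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We write $\mathbb P_\theta$ for the law under the parameter $\theta$. Policies do not depend on $T$ or $\delta$, except in Theorem 7.1(d).

**Assumption 2.1.** The environment satisfies:

1. Action set: $n\ge2$, $\mathcal A$ is compact, and $K:=\operatorname{conv}\mathcal A$ lies in the unit ball and contains the ball of some radius $r_0>0$ about the origin.
2. Parameter set: $\Theta=\{\theta:\|\theta\|\le\theta_{\max}\}$ with $\theta_{\max}>0$.
3. Noise: the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the policy's randomization.

The upper bounds use only that the noise is conditionally sub-Gaussian. Constants $C,c>0$ may change from line to line. They may depend on $K,\theta_{\max},\sigma,\lambda$ and the policy, but never on $\theta$, $T$ or $\delta$.

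We have $r_0\|\theta\|\le h(\theta)\le\|\theta\|$. The function $D_\theta$ is convex and even, and it vanishes at $0$. Also, $|h(\theta+u)-h(\theta)|\le D_\theta(u)$, and $D_{\mu\theta}(\mu u)=\mu D_\theta(u)$ for $\mu>0$.

**Lemma 2.2.**

1. $\Phi$ is nondecreasing and submultiplicative, and $\Phi(z)\ge r_0^2z^2/2$. If $\Phi(2)\le2^k$, then $\Phi(z)\le(2z)^k$.
2. If $\|\theta\|\le1$, then $D_\theta(2u)\le2D_\theta(u)+2$. If also $D_\theta(u)\le1$, then $\|u\|\le3/r_0$.
3. If $a$ is optimal for $\widetilde\theta$, then $r_\theta(a)\le h(\theta)+h(2\widetilde\theta-\theta)-2h(\widetilde\theta)$.

*Proof.* In part 1, only the lower bound needs an argument. Let $\theta$ be the unit vector pointing to a farthest point of $K$, and take $u\perp\theta$ with $\|u\|=2/(r_0z)$. Then $D_\theta(u)\le\|u\|^2/2$, while $D_\theta(zu)\ge r_0z\|u\|-1=1$.

Part 2 follows from $h(\theta\pm2u)\le2h(\theta\pm u)+h(-\theta)$ and $r_0\|\theta+u\|\le h(\theta+u)$. Part 3 follows from $h(2\widetilde\theta-\theta)\ge2h(\widetilde\theta)-\theta^\top a$. ∎

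Define the widths $w_t:=\|a_t\|_{V_{t-1}^{-1}}$ and $\bar w_t:=\mathbb E_{t-1}w_t$. We describe policies by two properties.

**Property 2.3 (Locality).** The action $a_t$ is optimal for a parameter $\widetilde\theta_t$ chosen by the policy. For a constant $b>0$, the distance $\zeta_t:=\|\widetilde\theta_t-\widehat\theta_t\|_{V_{t-1}}$ satisfies $\mathbb E_{t-1}\exp(\zeta_t^2/b^2)\le e$ for all $t$.

**Property 2.4 (Self-correction).** For constants $\rho,b'>0$ and all $t$,
$$
D_{\widehat\theta_t}(v)\le b'\,\bar w_t\qquad\text{whenever }\|v\|_{V_{t-1}}\le\rho .
$$

Locality places no restriction on how the perturbation is selected. Property 2.4 takes the place of the drift condition of [1], whose name we keep. Section 6 verifies both properties for UCB and TS with arbitrary constant radii. We measure a policy by its worst-case regret quantile,
$$
Q(\delta):=\inf\big\{x:\ \mathbb P_\theta\{\mathscr R_\theta(T)>x\sqrt T\}\le\delta\ \text{ for all }\theta\in\Theta,\ T\ge1\big\}.
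$$

The Hilbert distance between two interior points of $K$ is half the logarithm of the cross-ratio they form with the endpoints of the chord through them. We call $K$ *hyperbolic* if this metric is Gromov hyperbolic, that is, if its geodesic triangles are uniformly thin.

**Theorem 2.5.** Under Assumption 2.1, the following are equivalent.

- (a) $K$ is hyperbolic.
- (b) $\Phi(2)<\infty$.
- (c) Every local, self-correcting policy has $Q(\delta)=O(\log^p(1/\delta))$ for some $p$.
- (d) Some local policy has $Q(\delta)=O(\log^p(1/\delta))$ for some $p$.

If these conditions fail, then for every local policy there is $c>0$ such that $Q(\delta)\ge\exp(c\log^{1/3}(1/\delta))$ for arbitrarily small $\delta$. If the $\zeta_t$ are uniformly bounded, this improves to $Q(\delta)\ge\delta^{-c}$.

**Theorem 2.6.** Suppose Assumption 2.1 holds and $K$ is hyperbolic. For every local, self-correcting policy and all sufficiently small $\delta$,
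$$
c\,\Phi\big(\sqrt{\log(1/\delta)}\big)\le Q(\delta)\le C\,\Phi\big(\sqrt{\log(1/\delta)}\big)\sqrt{\log\log(1/\delta)} .
$$

*Proof of both theorems.* Theorem 3.1 gives (a)⇔(b). Theorem 6.2 gives the upper bound of Theorem 2.6, and hence (b)⇒(c). Lemma 6.1 gives (c)⇒(d).

Any policy either has $Q(\delta)\ge\delta^{-1/(4n)}$ for arbitrarily small $\delta$, or satisfies
$$
\mathbb P_\theta\{\mathscr R_\theta(t)\ge x\sqrt t\}\le Cx^{-4n}\qquad\text{for all }\theta\in\Theta,\ t\ge1,\ x>0. \tag{2}
$$
If (b) fails, the last assertions of Theorem 2.5 are immediate in the first case and follow from Theorem 5.4(1) in the second. This proves (d)⇒(b). Finally, the upper bound of Theorem 2.6 implies (2), so Theorem 5.4(2) gives the lower bound. ∎

## 3 The Geometry of the Action Set

Call a closed convex cone in $\mathbb R^{n+1}$ *proper* if it has nonempty interior and contains no line. Call it *strictly convex* if, whenever $x$ lies on its boundary and $x\pm U$ lie in the cone, $U$ is a multiple of $x$. A *limit* of a proper cone $\mathcal C$ is a proper cone of the form $\lim g_m\mathcal C$, with $g_m\in GL(n+1)$ and convergence in the local Hausdorff topology. We use two published results.

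- A convex body is hyperbolic if and only if every limit of the cone over it is strictly convex [8, Proposition 1.6].
- A hyperbolic convex body has a $C^1$ boundary [7].

Together they imply that hyperbolicity passes to the polar body. Indeed, limits of limits are limits, so all limits of a hyperbolic cone are hyperbolic, and hence $C^1$. Their duals, which are the limits of the dual cone, are therefore strictly convex.

**Theorem 3.1.** $K$ is hyperbolic if and only if $\Phi(2)<\infty$.

*Proof.* The epigraph $\mathcal C:=\{(\theta,s):s\ge h(\theta)\}$ is the cone over the polar of $K$. We show that all its limits are strictly convex if and only if $\Phi(2)<\infty$.

• *Step 1. If $\Phi(2)=\infty$, some limit is not strictly convex.* For each $m\ge4$, choose a unit vector $\theta$, a vector $u$ and $s>0$ with $D_\theta(u)\le s$ and $D_\theta(2u)>ms$. Lemma 2.2(2) gives $ms\le4$. Put
$$
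x:=(\theta,h(\theta)+s),\qquad p:=(\theta,h(\theta)+ms),\qquad U:=(u,0).
$$
Let $\|\cdot\|_*$ be the norm with unit ball $\{y:p\pm y\in\mathcal C\}$. By John's theorem, choose $g_m$ with $\|y\|_*\le\|g_my\|\le\sqrt{n+1}\,\|y\|_*$.

The cone $g_m\mathcal C$ contains the unit ball about the bounded vector $g_mp$. Also, $\|y\|_*\le\|y+y'\|_*$ for $y,y'\in\mathcal C$. Hence a subsequence of $g_m\mathcal C$ converges to a proper cone $\mathcal C'$.

We have $x\pm U\in\mathcal C$, $\|x\|_*\le1$ and $1/2\le\|U\|_*\le1$. The point $x$ is within $\|\cdot\|_*$-distance $1/(m-1)$ of the boundary point $(\theta,h(\theta))$. The functional $f(\theta',s'):=s'/(h(\theta)+ms)$ satisfies $|f|\le\|\cdot\|_*$, $f(U)=0$ and $f(x)\ge r_0/5$. Along a further subsequence, we obtain $x'\in\partial\mathcal C'$ and $U'\ne0$ with $x'\pm U'\in\mathcal C'$. We also obtain a functional that vanishes at $U'$ but not at $x'$. Thus $\mathcal C'$ is not strictly convex.

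• *Step 2. If $L:=\Phi(2)<\infty$, every limit inherits a doubling inequality.* Let $\mathcal C'=\lim g_m\mathcal C$. Let $o_m$ be $g_m(0,1)$, and let $f_m$ be the last coordinate composed with $g_m^{-1}$, both normalized to unit length. Pass to limits $o$ and $f$. Then $o\in\mathcal C'$, and $f>0$ on $\operatorname{int}\mathcal C'$. For $x\notin\mathcal C'$, $\tau>0$ and $f(U)=0$,
$$
x+\tau o\pm U\in\operatorname{int}\mathcal C'\quad\Longrightarrow\quad x+L\tau o\pm2U\in\operatorname{int}\mathcal C'. \tag{3}
$$
To see this, consider first $\mathcal C$ itself, with $o=(0,1)$, $x=(\theta,s)$ and $U=(u,0)$. The hypothesis gives $D_\theta(u)\le\tau-(h(\theta)-s)$, so $D_\theta(2u)\le L\tau-(h(\theta)-s)$. Taking limits gives the conclusion with $\mathcal C'$ in place of its interior. Since the hypothesis is open in $x$, (3) follows.

Let $p$ be an interior point. Iterate (3), starting from $x=p-\tau o\notin\mathcal C'$ and small $U$. This shows that every point of $p+\ker f$ enters $\operatorname{int}\mathcal C'$ when a large multiple of $o$ is added. By scaling, the same holds on all of $\{f>0\}$. On this half-space,
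$$
F(x):=\min\{\tau:x+\tau o\in\mathcal C'\}
$$
is therefore finite and convex, and $x+\tau o$ is interior for all $\tau>F(x)$. Put $E_x(U):=\max_\pm F(x\pm U)-F(x)$. Apply (3) at $x+(F(x)-\epsilon)o$ with $\tau=E_x(U)+2\epsilon$, and let $\epsilon\to0$. We get
$$
E_x(2U)\le L\,E_x(U)\qquad\text{if }f(x)>0,\ f(U)=0. \tag{4}
$$

• *Step 3. Such a limit is strictly convex.* Suppose $x\in\partial\mathcal C'$, $x\pm U\in\mathcal C'$, and $U$ is not a multiple of $x$.

If $f(x)>0$, replace $U$ by a small multiple of $U-f(U)x/f(x)$, so that $f(U)=0$. Then $F(x)=0$ and $E_x(U)=0$. By (4), $\mathcal C'$ contains a line, which is impossible.

If $f(x)=0$, then $\mathcal C'\cap\ker f$ contains the independent vectors $x\pm U$. It therefore contains some $y$ that is not a multiple of $o$. For every $v\in g_m\mathcal C$, the inequality $h(-\theta)\le h(\theta)/r_0$ gives
$$
(1+1/r_0)f_m(v)\,o_m-f_m(o_m)\,v\in g_m\mathcal C .
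$$
In the limit, $-f(o)y\in\mathcal C'$, so $f(o)=0$.

For an interior point $p$, the function $\varphi(t):=F(p+ty)$ is finite, convex and nonincreasing on $\mathbb R$. It is not affine, because $\mathcal C'$ contains no line. Let $\Delta(t,\tau):=\varphi(t+\tau)+\varphi(t-\tau)-2\varphi(t)$. Apply (4) at $p+ty$ with $U=\tau y+\frac12(\varphi(t+\tau)-\varphi(t-\tau))o$. This gives $\Delta(t,2\tau)\le L\Delta(t,\tau)$, and so $\Delta(t,2t)\le L^2\Delta(t,t/2)$.

The limiting slopes of $\varphi$ at $-\infty$ and $+\infty$ satisfy $-\infty\le\kappa_-<\kappa_+\le0$. As $t\to\infty$, we have $\Delta(t,t/2)/t\to0$ and $\Delta(t,2t)/t\to\kappa_+-\kappa_->0$. This is a contradiction. ∎

Every convex body with real-analytic boundary is hyperbolic [8], even if its curvature vanishes at some points. No body with a corner or a boundary segment is hyperbolic.

**Example 3.2.** Let $K$ be a scaled $\ell_p$ ball with $1<p<\infty$, and let $q$ be the conjugate exponent. Then $\Phi(z)\asymp z^{\max(2,q)}$.

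Indeed, the remainder of the first-order expansion of $|x+y|^q$ at $x$ is comparable to $y^2(|x|+|y|)^{q-2}$. Hence $G(u):=\max_\pm h(\theta\pm u)^q-h(\theta)^q$ satisfies $G(zu)\le Cz^{\max(2,q)}G(u)$. The same bound holds for $D_\theta$, which is an increasing concave function of $G$ that vanishes at $0$. For the lower bound, use Lemma 2.2(1) and the pair $\theta=e_1$, $u=\epsilon e_2$ with $\epsilon\to0$.

By Theorem 2.6, UCB and TS have $Q(\delta)=(\log(1/\delta))^{\max(1,q/2)+o(1)}$ on this ball.

## 4 The Inference Dynamics

On a general action set, different directions are learned at different rates. We therefore compare the whole design matrix with a deterministic norm. Fix $\theta\in\Theta$, write $r_t:=r_\theta(a_t)$, and define
$$
N_t(u):=\max_{a\in K}\frac{|u^\top a|}{t^{-1/2}+r_\theta(a)} .
$$
Directly from the definition, $N_t(u)\le1$ if and only if $D_\theta(u)\le t^{-1/2}$. Moreover, for $1\le s\le t$,
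$$
N_t(u)\le\max\{1,\sqrt t\,D_\theta(u)\},\qquad N_s\le N_t\le\sqrt{t/s}\,N_s,\qquad c\|u\|\le N_1(u)\le\|u\|. \tag{5}
$$
We measure the excess and the deficit of information by
$$
A_t:=1\vee\max_{u\ne0}\frac{\|u\|_{V_t}^2}{N_t(u)^2},\qquad B_t:=1\vee\max_{u\ne0}\frac{N_t(u)^2}{\|u\|_{V_t}^2}.
$$
Since $|u^\top a_i|\le N_i(u)(i^{-1/2}+r_i)$, we have
$$
A_t\le C+2\sum_{i\le t}\Big(\max_{u\ne0}\frac{N_i(u)}{N_t(u)}\Big)^2\Big(\frac1i+r_i^2\Big). \tag{6}
$$

Let $Z_t:=\|\widehat\theta_t-\theta\|_{V_{t-1}}$ and $\xi_t:=\sum_{i\le t}\varepsilon_ia_i$. Then $V_t(\widehat\theta_{t+1}-\theta)=\xi_t-\lambda\theta$, so $Z_{t+1}\le\|\xi_t\|_{V_t^{-1}}+C$.

We use two standard estimates. The first is [2, Theorem 1]. For deterministic $G\succ0$, put $G_t:=G+V_t-\lambda I$. With probability at least $1-\delta$,
$$
\|\xi_t\|^2_{G_t^{-1}}\le\sigma^2\Big(\log\frac{\det G_t}{\det G}+2\log\frac1\delta\Big)\qquad\text{for all }t. \tag{7}
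$$
The second is the elliptical-potential bound, which follows from $\det V_i=(1+w_i^2)\det V_{i-1}$:
$$
\sum_{i=s+1}^tw_i^2\le\Big(1+\frac1\lambda\Big)\log\frac{\det V_t}{\det V_s}. \tag{8}
$$
The next lemma localizes both estimates to a window of time.

**Lemma 4.1.** For integers $1\le s\le t$, let $H=H(s,t):=\log(eA_tB_s\,t/s)$. Then $\sum_{i=s+1}^tw_i^2\le CH$. For each $x\ge1$, with probability at least $1-e^{-x}$,
$$
\max_{s\le i\le t}Z_{i+1}^2\le C(H+x).
$$

*Proof.* By (5), $V_t\preceq e^HV_s$, and (8) gives the first claim.

By John's theorem, there is a deterministic matrix $M$ with $\|\cdot\|_M\le N_s\le\sqrt n\|\cdot\|_M$. Apply (7) with $G=e^{-m}M$ and $\delta=e^{-x-m}$, simultaneously for $m=1,2,\dots$. For $m=1+\lfloor\log B_s\rfloor$, we have $G\preceq V_s$. Hence $G_i\preceq2V_i\preceq2ne^HG$ for $s\le i\le t$. It follows that $\|\xi_i\|^2_{V_i^{-1}}\le2\|\xi_i\|^2_{G_i^{-1}}\le C(H+x)$. ∎

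For $k\ge2$, say that $\theta$ is *$(k,T)$-doubling* if
$$
D_\theta(2v)\le2^k\max\{D_\theta(v),\,2T^{-1/2}\}\qquad\text{for all }v.
$$
If $\Phi(2)\le2^k$, this holds for every $\theta$ and $T$. Under this condition, early rounds contribute little to $A_t$.

**Lemma 4.2.** If $\theta$ is $(k,T)$-doubling, then for all $t\le T$ and all $v$,
$$
D_\theta(v)\le2(1+2N_t(v))^k\,t^{-1/2},\qquad
A_t\le C+C\sum_{i\le t}\Big(\frac it\Big)^{1/k}\Big(\frac1i+r_i^2\Big), \tag{9}
$$
where $C$ does not depend on $k$.

*Proof.* Let $m\ge0$ be the least integer with $2^m\ge N_t(v)$. Then $D_\theta(2^{-m}v)\le t^{-1/2}$, and doubling $m$ times gives the first bound.

Next put $z:=\frac13(t/(4i))^{1/(2k)}$. If $z\ge1$, the first bound shows that $N_t(v)\le z$ implies $D_\theta(v)\le i^{-1/2}$. Thus $N_i\le N_t/z$, and this also holds for $z<1$ by (5). Hence $N_i\le6(i/t)^{1/(2k)}N_t$, and (6) gives the second bound. ∎

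It remains to control the squared regrets in (9). For a local policy,
$$
0\le r_i\le g_i+|d_i|+\zeta_iw_i,\qquad g_i:=\big(h(\theta)-h(\widetilde\theta_i)\big)_+,\quad d_i:=(\widehat\theta_i-\theta)^\top a_i. \tag{10}
$$
Optimism would make $g_i$ vanish. Without optimism, $g_i$ is still controlled by the *average* past regret.

**Lemma 4.3.** For a local policy, $\theta\ne0$, and integers $i\ge1$ and $1\le s\le t$,
$$
\mathbb Eg_{i+1}^2\le C\Big(\frac1i+\frac{\mathbb E\mathscr R_\theta(i)^2}{i^2}\Big),\qquad
\sum_{j=s+1}^t\mathbb Ed_j^2\le C\,\mathbb E\Big[Z_{s+1}^2+\sum_{j=s+1}^tw_j^2\Big].
$$

*Proof.* Write $\widetilde\theta=\widetilde\theta_{i+1}$, and suppose $g_{i+1}>0$. Then $\|\theta\|$ and $\|\widetilde\theta\|$ are both at most $h(\theta)/r_0$. Substituting $\theta^\top a=h(\theta)-r_\theta(a)$ gives, for every $a\in K$,
$$
(\theta^\top a)\,(\theta-\widetilde\theta)^\top a\ge h(\theta)\big(g_{i+1}-(2+1/r_0)\,r_\theta(a)\big).
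$$
Summing over $a_1,\dots,a_i$ and including the regularizer, we obtain
$$
\theta^\top V_i(\theta-\widetilde\theta)\ge h(\theta)\big(i\,g_{i+1}-C\mathscr R_\theta(i)-C\big).
$$
On the other hand,
$$
\theta^\top V_i(\theta-\widetilde\theta)\le\lambda\|\theta\|^2-\theta^\top\xi_i+\zeta_{i+1}\|\theta\|_{V_i}\le Ch(\theta)\big(1+\|\xi_i\|+\zeta_{i+1}\sqrt i\big).
$$
Divide by $i\,h(\theta)$. The first claim follows from $\mathbb E\|\xi_i\|^2\le\sigma^2i$ and $\mathbb E\zeta_{i+1}^2\le b^2$.

The second claim uses the classical least-squares recursion, as in Lai and Wei [12]. The Sherman–Morrison formula gives
$$
Z_{j+1}^2=Z_j^2+\frac{2\varepsilon_jd_j+\varepsilon_j^2w_j^2-d_j^2}{1+w_j^2}.
$$
Take expectations, sum over $j$, and use $w_j^2\le1/\lambda$. ∎

## 5 Analysis of Arbitrary Local Policies

This section proves the lower bounds. Self-correction is not assumed, and constants do not depend on $k$. We begin with the change of measure.

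**Lemma 5.1.** Let $I$ be a constant. If $\|v\|^2_{V_T}\le I$ on an event $F\in\mathcal F_T$, then $\mathbb P_{\theta+v}(F)\ge e^{-I/\sigma^2}\,\mathbb P_\theta(F)^2$.

*Proof.* Let $\Lambda:=d\mathbb P_\theta/d\mathbb P_{\theta+v}$ on $\mathcal F_T$. Put $\varepsilon_t':=Y_t-(\theta+v)^\top a_t$ and $W:=\sum_{t\le T}(v^\top a_t)^2$. Then
$$
\Lambda^2e^{-W/\sigma^2}=\exp\Big(-\frac2{\sigma^2}\sum_{t\le T}\varepsilon_t'\,v^\top a_t-\frac{2W}{\sigma^2}\Big),
$$
which has mean one under $\mathbb P_{\theta+v}$. Since $W\le I$ on $F$, the Cauchy–Schwarz inequality applied to $\mathbb P_\theta(F)=\mathbb E_{\theta+v}[\Lambda\mathbb I_F]$ gives the claim. ∎

**Lemma 5.2.** Let $z\ge1$, $D_\theta(u)\le T^{-1/2}$ and $\|\theta\|,\|zu\|\le\theta_{\max}/2$. Suppose that
$$
\mathbb P_\theta\{A_T\le\alpha,\ \mathscr R_\theta(T)\le x\sqrt T\}\ge1/2 .
$$
Then one of the parameters $\theta'=\theta\pm zu\in\Theta$ satisfies
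$$
\mathbb P_{\theta'}\big\{\mathscr R_{\theta'}(T)\ge T\,D_\theta(zu)-z(1+x)\sqrt T\big\}\ge\tfrac14e^{-\alpha z^2/\sigma^2}.
$$

*Proof.* Choose the sign with $h(\theta')=h(\theta)+D_\theta(zu)$. Since $N_T(u)\le1$,
$$
r_{\theta'}(a_t)\ge D_\theta(zu)-z|u^\top a_t|\ge D_\theta(zu)-z(T^{-1/2}+r_t).
$$
On the given event, this yields the stated regret, and $\|zu\|^2_{V_T}\le\alpha z^2$. Apply Lemma 5.1. ∎

The next result is the central estimate. A local policy whose regret is well behaved cannot store much excess information, however long it has run.

**Theorem 5.3.** Suppose a local policy satisfies (2). If $0<\|\theta\|\le\theta_{\max}/2$ and $\theta$ is $(k,T)$-doubling, then $\mathbb E_\theta A_T\le Ck^3$. If the $\zeta_t$ are uniformly bounded, then $\mathbb E_\theta A_T\le Ck$.

*Proof.* Let $\alpha:=\max_{t\le T}\mathbb E_\theta A_t$, which is finite by (6), and put $\beta:=k+\log\alpha$. We first bound the information deficit, then the squared regret in a window, and finally $\alpha$ itself.

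• *Step 1. The information deficit is rarely large.* We show that for $t\le T$ and $y\ge2$,
$$
\mathbb P_\theta\{B_t>Cy^2\}\le C\alpha/y. \tag{11}
$$
That low regret forces information is proved for the expected design matrix in [13]. Here we need it for the realized matrix.

Let $c_0:=\min\{1,\sqrt\lambda\,\theta_{\max}/2\}$ and $\mathcal E:=\{v:\|v\|_{V_t}\le c_0\}$. Every $v\in\mathcal E$ satisfies $\|v\|\le\theta_{\max}/2$. Fix a deterministic $v$ with $\|v\|\le\theta_{\max}/2$ and $N_t(v)\ge y$. By (5), after changing the sign of $v$ if necessary, $h(\theta+v)\ge h(\theta)+y/\sqrt t$. On the event $\{v\in\mathcal E\}$,
$$
\mathscr R_{\theta+v}(t)\ge y\sqrt t-\sum_{i\le t}v^\top a_i\ge(y-1)\sqrt t .
$$
By (2) and Lemma 5.1, $\mathbb P_\theta\{v\in\mathcal E\}\le Cy^{-2n}$.

Normalize volume so that the unit ball of $N_t$ has volume one, and let $\mathcal S:=\{v:y\le N_t(v)\le3y\}$. By Fubini's theorem, $\mathbb E_\theta\operatorname{vol}(\mathcal E\cap\mathcal S)\le Cy^{-n}$.

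Suppose that $A_t\le y$ and $B_t>16y^2/c_0^2$. Then $\mathcal E$ contains the $N_t$-ball of radius $c_0/\sqrt y$ about the origin, and a point $v_0$ with $N_t(v_0)=4y$. By convexity, $\mathcal E\cap\mathcal S$ contains the $N_t$-ball of radius $c_0/(2\sqrt y)$ about $v_0/2$. By Markov's inequality, this has probability at most $Cy^{-n/2}\le C/y$. Since $\mathbb P_\theta\{A_t>y\}\le\alpha/y$, (11) follows.

• *Step 2. Squared regret in a window.* Let $1\le s\le t\le T$ be integers with $t\le2^ks$. We show that
$$
\sum_{i=s}^t\mathbb E\Big(\frac1i+r_i^2\Big)\le Ck\beta^2, \tag{12}
$$
and that the right side can be replaced by $C\beta$ when the $\zeta_i$ are bounded.

The term $i=s$ is at most $C$, and $\sum_{i=s}^t1/i\le Ck$. Put $H:=H(s,t)$ and $\bar Z:=\max_{s\le i\le t}Z_{i+1}$. Markov's inequality for $A_t$, (11) and Lemma 4.1 give
$$
\mathbb EH^2\le C\beta^2,\qquad\mathbb E\bar Z^4\le C\beta^2,\qquad\sum_{i=s+1}^tw_i^2\le CH .
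$$
By (2), $\mathbb E\mathscr R_\theta(i)^2\le Ci$. Lemma 4.3 then gives $\sum_{i=s+1}^t\mathbb E(g_i^2+d_i^2)\le C\beta$. For bounded $\zeta_i$, the claim now follows from (10).

In general, let $\chi_i:=\zeta_i/b$ and $v_i:=\widetilde\theta_i-\theta$ for $s<i\le t$. Lemma 2.2(3) gives $r_i\le D_\theta(2v_i)+2D_\theta(v_i)\le2D_\theta(2v_i)$. By (5), $N_i(v_i)\le e^{H/2}(\bar Z+\zeta_i)$. We use (9) and the inequality $(1+\chi^2)^k\le(Ck)^ke^{\chi^2/2}$ to obtain
$$
r_i^2\le\frac1i\big[Ce^H(1+\bar Z^2)(1+\chi_i^2)\big]^k\le\frac1i\,e^{(y+\chi_i^2)/2},\qquad y:=C_1k(\log k+H+\bar Z^2),
$$
for a large constant $C_1$. Use this bound when $\chi_i^2>y$, and (10) otherwise. On every sample path,
$$
r_i^2\le\frac{e^{\chi_i^2}}i+3\big(g_i^2+d_i^2+b^2y\,w_i^2\big).
$$
Since $\mathbb Ee^{\chi_i^2}\le e$ and $\mathbb E[yH]\le Ck\beta^2$, (12) follows.

• *Step 3. Closing the estimate.* For $t\le T$, split the sum in (9) into the windows $(2^{-k(m+1)}t,\,2^{-km}t]$, $m\ge0$. The weights in window $m$ are at most $2^{-m}$. By (12),
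$$
\alpha\le Ck(k+\log\alpha)^2\le Ck^3+Ck\sqrt\alpha ,
$$
so $\alpha\le Ck^3$. In the bounded case, $\alpha\le C(k+\log\alpha)$, so $\alpha\le Ck$. ∎

**Theorem 5.4.** Suppose a local policy satisfies (2). The following hold for all sufficiently small $\delta$.

1. If $\Phi(2)=\infty$, then $Q(\delta)\ge\exp(c\log^{1/3}(1/\delta))$. If also the $\zeta_t$ are uniformly bounded, then $Q(\delta)\ge\delta^{-c}$.
2. If $\Phi(2)<\infty$, then $Q(\delta)\ge c\,\Phi(\sqrt{\log(1/\delta)})$.

*Proof.* For part 1, we select nearly the coarsest scale at which doubling fails. Fix $k\ge2$, and choose a unit vector $\theta$ such that $D_\theta(2u)>2^kD_\theta(u)$ for some $u$. Call $s>0$ *bad* if some $u$ satisfies $D_\theta(u)\le s$ and $D_\theta(2u)>2^ks$.

Bad values exist, and by Lemma 2.2(2) they are all less than $1$. Choose a bad $s$ larger than half their supremum, together with a corresponding $u$. Then $\|u\|\le3/r_0$. No value of at least $2s$ is bad, so
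$$
D_\theta(2v)\le2^k\max\{D_\theta(v),2s\}\qquad\text{for all }v.
$$

Put $c_1:=\min\{1,r_0\theta_{\max}\}/24$. Multiply $\theta,u,s$ by a common factor in $[c_1,2c_1]$, chosen so that $s=T^{-1/2}$ for an integer $T$. Now $\theta$ is $(k,T)$-doubling, and $\|\theta\|,\|2u\|\le\theta_{\max}/2$. By Theorem 5.3, (2) and Markov's inequality, Lemma 5.2 applies with $z=2$, $\alpha=Ck^3$ and $x=C$. Hence
$$
\mathbb P_{\theta'}\{\mathscr R_{\theta'}(T)\ge(2^k-C)\sqrt T\}\ge e^{-Ck^3}.
$$
Take $k=c\log^{1/3}(1/\delta)$. In the bounded case, the probability is at least $e^{-Ck}$, and we take $k=c\log(1/\delta)$.

For part 2, fix $k\ge2$ with $\Phi(2)\le2^k$. Given a large $z$, choose $\theta,u$ with $D_\theta(zu)>\frac12\Phi(z)D_\theta(u)$. Then $D_\theta(u)>0$, because $\Phi(z)$ is finite. Also $\theta\ne0$, because $\Phi(z)>2z$. Scale $\theta$ and $u$ down until $\|\theta\|,\|zu\|\le\theta_{\max}/2$ and $D_\theta(u)=T^{-1/2}$ for an integer $T$. Theorem 5.3 and Lemma 5.2 give
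$$
\mathbb P_{\theta'}\big\{\mathscr R_{\theta'}(T)\ge\big(\tfrac12\Phi(z)-Cz\big)\sqrt T\big\}\ge\tfrac14e^{-Cz^2}.
$$
Take $z=c\sqrt{\log(1/\delta)}$, and apply Lemma 2.2(1). ∎

Every parameter used in part 1 has $h$-value at least $c_1r_0$. The failure on non-hyperbolic sets is therefore not caused by parameters that approach the origin.

## 6 Analysis of UCB and Thompson Sampling

We consider two families of algorithms, both without a burn-in period.

- *UCB.* The parameter $\widetilde\theta_t$ maximizes $h$ over an $\mathcal F_{t-1}$-measurable compact set. This set lies between the $V_{t-1}$-balls of radii $\rho$ and $b$ about $\widehat\theta_t$, where $0<\rho\le b$. The case $b=\rho$ is the standard LinUCB algorithm. The box of [1] has $b=\sqrt n\rho$.
- *TS.* The parameter is $\widetilde\theta_t=\widehat\theta_t+c_{\rm TS}V_{t-1}^{-1/2}\eta_t$, with $c_{\rm TS}>0$. The $\eta_t$ are i.i.d. and symmetric, with nonsingular covariance and $\mathbb Ee^{\epsilon\|\eta_t\|^2}<\infty$ for some $\epsilon>0$.

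**Lemma 6.1.** Both families are local and self-correcting.

*Proof.* Locality is immediate. In both cases,
$$
h(\widetilde\theta_t)-h(\widehat\theta_t)\le(\widetilde\theta_t-\widehat\theta_t)^\top a_t\le\zeta_tw_t. \tag{13}
$$
For UCB, $h(\widehat\theta_t\pm v)\le h(\widetilde\theta_t)$ whenever $\|v\|_{V_{t-1}}\le\rho$. Taking $\mathbb E_{t-1}$ in (13) gives Property 2.4.

For TS, choose $L_\eta$ so that $\Sigma:=\mathbb E[\eta\eta^\top\mathbb I_{\{\|\eta\|\le L_\eta\}}]$ is nonsingular. For $x$ in a small fixed ball about the origin, the function
$$
\psi_x(\eta):=\Big(\frac1{\mathbb P\{\|\eta_1\|\le L_\eta\}}+x^\top\Sigma^{-1}\eta\Big)\mathbb I_{\{\|\eta\|\le L_\eta\}}
$$
takes values in $[0,C]$. By symmetry, $\mathbb E\psi_x(\eta)=1$ and $\mathbb E[\psi_x(\eta)\eta]=x$. Jensen's inequality and (13) yield
$$
h(\widehat\theta_t+c_{\rm TS}V_{t-1}^{-1/2}x)-h(\widehat\theta_t)\le\mathbb E_{t-1}[\psi_x(\eta_t)\zeta_tw_t]\le C\bar w_t ,
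$$
which is Property 2.4. ∎

We also use a standard concentration bound. If $U_i\in[0,M]$ are adapted, then over any fixed range of indices, with probability at least $1-e^{-x}$,
$$
\sum_i\mathbb E_{i-1}U_i\le2\sum_iU_i+2Mx. \tag{14}
$$
This follows from $\mathbb E_{i-1}e^{-U_i/M}\le\exp(-\mathbb E_{i-1}U_i/(2M))$ and Markov's inequality.

**Theorem 6.2.** Suppose $\Phi(2)<\infty$ and the policy is local and self-correcting. For all $\theta\in\Theta$, $T\ge1$ and $x\ge2$,
$$
\mathbb P_\theta\big\{\mathscr R_\theta(T)\le C\,\Phi(\sqrt x)\sqrt{T\log x}\big\}\ge1-8e^{-x}.
$$

*Proof.* Fix $k\ge2$ with $\Phi(2)\le2^k$. Constants may now depend on $k$. By Property 2.4, $|h(\widehat\theta_i+v)-h(\widehat\theta_i)|\le C\Phi(z)\bar w_i$ whenever $z\ge1$ and $\|v\|_{V_{i-1}}\le z$. Together with Lemma 2.2(3), this gives
$$
r_i\le C\Phi(1+Z_i+\zeta_i)\bar w_i,\qquad D_\theta(u)\le C\Phi(1+Z_i)\bar w_i\quad\text{if }\|u\|_{V_{i-1}}\le1. \tag{15}
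$$

• *Step 1. A good event.* Choose $J\ge1$ with $T\le2^J\le2T$. For $1\le j\le J$, let $\mathcal I_j$ be the set of rounds in $(2^{j-1},2^j]$, and define
$$
x_j:=x+J-j,\qquad H_j:=H(2^{j-1},2^j),\qquad q_j:=H_j+x_j,\qquad W_j:=\sum_{i\in\mathcal I_j}\bar w_i^2 .
$$
For $i\in\mathcal I_j$, let $X_i:=\Phi(1+\zeta_i)\,\mathbb I_{\{\zeta_i>2b\sqrt{x_j}\}}$. Each of the following four bounds fails with probability at most $e^{-x_j}$:
$$
\begin{aligned}
\max_{i\in\mathcal I_j}Z_i^2&\le Cq_j, & W_j&\le Cq_j,\\
\sum_{i\in\mathcal I_j}\bar w_i&\le C\big(\sqrt{2^jH_j}+x_j\big),\qquad & \sum_{i\in\mathcal I_j}X_i^2\bar w_i^2&\le Ce^{-x_j}(1+W_j)^2.
\end{aligned} \tag{16}
$$
The first is Lemma 4.1. The second and third follow from (14), applied to $w_i^2$ and to $w_i$, together with $\sum_{i\in\mathcal I_j}w_i^2\le CH_j$.

For the fourth, locality and $\Phi(z)\le(2z)^k$ give $\mathbb E_{i-1}X_i^2\le Ce^{-2x_j}$. The partial sum $W_{j,i}$ of $W_j$ through round $i$ is $\mathcal F_{i-1}$-measurable, and $\sum_i\bar w_i^2/(1+W_{j,i})^2\le1$. Markov's inequality for $\sum_iX_i^2\bar w_i^2/(1+W_{j,i})^2$ proves the bound.

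Thus (16) holds for all $j$ with probability at least $1-8e^{-x}$. We work on this event.

• *Step 2. Proving $H_j\le C\log x_j$.* By (15) and (16), $r_i\le C(\Phi(\sqrt{q_j})+X_i)\bar w_i$ on $\mathcal I_j$. Hence $\sum_{i\in\mathcal I_j}(1/i+r_i^2)\le Cq_j^{k+2}$, and (9) gives
$$
A_{2^j}\le C\sum_{l=1}^j2^{-(j-l)/k}q_l^{k+2}.
$$
Some $i\in\mathcal I_j$ has $\bar w_i^2\le2^{1-j}W_j$. At this round, (15), (5) and $V_{i-1}\preceq V_{2^j}$ give $B_{2^j}\le Cq_j^{k+1}$. Also, $B_1\le C$.

Let $m:=\max_jq_j/x_j\ge1$. For $l\le j$, we have $q_l\le mx_j(1+j-l)$. The bounds on $A_{2^j}$ and $B_{2^{j-1}}$ therefore imply $H_j\le C\log(mx_j)$. Dividing by $x_j$ and maximizing over $j$ gives $m\le C+C\log m$. Thus $m\le C$, so $q_j\le Cx_j$ and $H_j\le C\log x_j$.

• *Step 3. Summing the regret.* By (16) and the Cauchy–Schwarz inequality, $\sum_{i\in\mathcal I_j}X_i\bar w_i\le C2^{j/2}$. If $x_j\le2^{j/2}$, it follows that
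$$
\sum_{i\in\mathcal I_j}r_i\le C\,\Phi(\sqrt{x_j})\sqrt{2^j\log x_j}.
$$
If $x_j>2^{j/2}$, the same bound follows from $r_i\le2\theta_{\max}$ and $\Phi(\sqrt{x_j})\ge cx_j$.

By submultiplicativity, the right side is at most $C\Phi(\sqrt x)\sqrt{T\log x}$ times $2^{-(J-j)/2}(1+J-j)^{k}$. Summing over $j$ and adding the first round completes the proof. ∎

## 7 What Happens When Logarithmic Factors Are Allowed?

The bounds in [1], [2] and [4] contain logarithms of the horizon, so we also characterize guarantees of that form. Put $\ell:=\log(e^2T/\delta)$. Call a policy *nearly optimal* if there is $p$ such that
$$
\mathbb P_\theta\{\mathscr R_\theta(T)>\ell^{\,p}\sqrt T\}\le\delta\qquad\text{for all }\theta\in\Theta,\ T\ge1,\ \delta\in(0,1).
$$
The same definition applies to a family of policies tuned to $(T,\delta)$. LinUCB with radius $C\ell^{1/2}$ is nearly optimal on every action set [2].

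Call $K$ *almost doubling* if there is $p$ such that
$$
D_\theta(zu)\le\big(z\log(1/s)\big)^ps\quad\text{whenever }\|\theta\|\le1,\ z\ge1,\ 0<s\le e^{-2},\ D_\theta(u)\le s. \tag{17}
$$

**Theorem 7.1.** Suppose Assumption 2.1 holds, and fix $\gamma\in[0,1/2)$. The following are equivalent.

- (a) $K$ is almost doubling.
- (b) Every local, self-correcting policy is nearly optimal.
- (c) Some local policy is nearly optimal.
- (d) LinUCB with radius $\ell^\gamma$ is nearly optimal.

*Proof.* Lemma 6.1 gives (b)⇒(c).

• *Step 1. (a) implies (b) and (d).* By (7), (8), (14) and a union bound, with probability at least $1-\delta$,
$$
\max_{t\le T}(Z_t+\zeta_t)\le C\sqrt\ell,\qquad\sum_{t\le T}\bar w_t\le C\ell\sqrt T .
$$
This includes case (d), where $\zeta_t\le\rho=b'=\ell^\gamma\in[1,\sqrt\ell]$.

On this event, take $\mu=C\sqrt\ell$ large enough that $\|\widehat\theta_t\|\le\mu$ and $s:=(b'\bar w_t+1/T)/\mu\le e^{-2}$. Then $\log(1/s)\le C\ell$. Property 2.4 and (17), applied at $\widehat\theta_t/\mu$, give
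$$
D_{\widehat\theta_t}(v)\le\ell^C(\bar w_t+1/T)\qquad\text{whenever }\|v\|_{V_{t-1}}\le Z_t+2\zeta_t .
$$
By Lemma 2.2(3), $r_t\le4\ell^C(\bar w_t+1/T)$. Summing over $t$ proves near-optimality.

• *Step 2. (c) implies (a).* Take $\theta,u,s,z$ as in (17). The case $\theta=0$ is trivial. Otherwise, multiply $\theta,u,s$ by a factor in $[c_1/z,2c_1/z]$, with $c_1$ as in the proof of Theorem 5.4, so that $s$ becomes $T^{-1/2}$ for an integer $T$. Then $\|\theta\|,\|zu\|\le\theta_{\max}/2$. Put $\ell_0:=\log(e^2T)$. In terms of the original $s$, we have $\ell_0\le Cz\log(1/s)$. It therefore suffices to prove
$$
\sqrt T\,D_\theta(zu)\le(z\ell_0)^C. \tag{18}
$$

Near-optimality gives $\mathbb E\mathscr R_\theta(t)^2\le t\ell_0^C$ for $t\le T$. Also, $\sum_{t\le T}w_t^2\le C\ell_0$ and $\mathbb E\max_{t\le T}\zeta_t^2\le C\ell_0$. By (6), (10) and Lemma 4.3, $\mathbb EA_T\le\ell_0^C$. Lemma 5.2 thus applies with $\alpha=x=\ell_0^C$. Comparing its conclusion with near-optimality at $\delta=\frac18e^{-\alpha z^2/\sigma^2}$ gives (18).

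• *Step 3. (d) implies (a).* For $\gamma=0$, this is a case of Step 2. For $\gamma>0$, rescale as in Step 2, and choose $\delta$ so that $\ell=(z\ell_0)^m$ for a large constant $m$. The radius is $\rho=\ell^\gamma$.

By (7), with $\mathbb P_\theta$-probability at least $1/2$, we have $Z_t\le\rho$ for all $t\le T$. On this event, $g_t=0$ and $r_t\le2\rho w_t$. By (6) and (8), Lemma 5.2 applies with $\alpha=C\rho^2\ell_0$ and $x=C\rho\sqrt{\ell_0}$. Since $2\gamma<1$, a large enough $m$ ensures
$$
\alpha z^2/\sigma^2+\log4<\ell-\ell_0=\log(1/\delta).
$$
The event in Lemma 5.2 then has probability greater than $\delta$. Hence $\sqrt TD_\theta(zu)\le\ell^{\,p}+z(1+x)$, which gives (18). ∎

On every action set, the critical exponent $\gamma$ of the radius is thus either $0$ or $1/2$. The second case is the typical one.

**Corollary 7.2.** Consider the convex bodies in the open unit ball that contain the origin in their interior, with the Hausdorff metric. Outside a meagre set, each such body is strictly convex, has a $C^1$ boundary, and violates all the conditions of Theorem 7.1.

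*Proof.* For fixed $p$, the bodies that satisfy (17) form a closed set. To see this, apply (17) to $(1-\epsilon)u$ along a convergent sequence of bodies, pass to the limit, and let $\epsilon\to0$.

This closed set contains no polytope. If $\theta$ is interior to the normal cone at a vertex $a$, then a small nonzero $u\perp a$ has $D_\theta(u)=0$. However, $D_\theta(zu)>0$ for large $z$, which contradicts (17) as $s\to0$.

Polytopes are dense, so the almost doubling bodies form a meagre set. By Klee's theorem [14], so do the bodies that fail to be both strictly convex and $C^1$. ∎

A strictly convex body containing the origin in its interior is a sublevel set of a strictly convex function, namely its squared gauge. For local policies and guarantees at every confidence level, the extension proposed in [1] therefore cannot cover all such sublevel sets.

## 8 Conclusions

We have characterized the action sets on which constant-radius exploration can replace optimism. For regret $\sqrt T\,\mathrm{polylog}(1/\delta)$, the condition is hyperbolicity of the Hilbert metric. For regret $\sqrt T\,\mathrm{polylog}(T/\delta)$, it is the almost doubling inequality (17). In both cases, UCB and TS succeed wherever any local policy does. On hyperbolic sets, the single function $\Phi$ governs the regret tails of both.

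Several questions remain. Our lower bounds concern regret quantiles, and we do not claim that hyperbolicity is necessary for $O(\sqrt T)$ regret in expectation. Policies with a forced exploration phase tuned to the horizon lie outside the class we study. We have not optimized the dependence on the dimension. Finally, we do not know whether the factor $\sqrt{\log\log(1/\delta)}$ in Theorem 2.6 is needed.
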